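# The Price of Repairing Fairness Overfitting: An Information-Theoretic Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is fair on its training set is often less fair on new data, and information-theoretic bounds on this gap grow with what the model retains about the sample. We ask how many predictions must be changed to remove the gap. Let $\iota$ be the mutual information between the model and one random training input. For every learning algorithm, any $M$ overlapping groups and any number of classes, changing a fraction $\sqrt{\iota/2}$ of the predictions reduces the demographic parity generalization error to $O(\sqrt{\log(2M)/n})$. This is the sampling error of a model that never saw the data. For $m$ arbitrary label-free statistics and $L$ possible outputs, we determine the worst-case fraction needed to reach error $\varepsilon$. In the nontrivial range, and up to powers of $\log n$, it is
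$$\sqrt\iota\cdot\max\Big\{1,\ \varepsilon^{-1}\min\big\{\sqrt\iota,\sqrt{\log m\,\log L/n}\big\}\Big\}.$$
A one-pass post-processor finds such repairs from unlabeled held-out data.

## 1. Introduction

Most fair learning methods enforce fairness on the training set, through a constraint or a regularizer (Agarwal et al., 2018; Kearns et al., 2018). Laakom et al. (2025) showed experimentally that this fairness can be partly lost at test time. They proposed bounds on the loss in terms of the group sizes and the information in the trained model, with the aim of guiding algorithm design.

Such bounds say when fairness overfitting is small. They offer no remedy when a group is small compared with the information in the model. Limiting that information is unattractive, because accurate models may need it.

**What does it cost to remove fairness overfitting?** We leave the learning algorithm untouched and allow some of its predictions to be edited afterwards. The fraction edited bounds the increase in every $[0,1]$-valued loss.

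Woodworth et al. (2017) gave such a correction for two disjoint groups and a VC class. Cotter et al. (2019) treated general constraints, with a special training procedure and a strict feasibility margin. We need no hypothesis class, training procedure or margin. Appendix A discusses further related work.

Our contributions are as follows.

- We prove that a small change in the data distribution can be exchanged for an equally small change in the model. This moves the information term from the fairness error to the edit cost (Theorem 1).
- For demographic parity (DP), the error after repair depends on neither the algorithm nor the number of classes, and it adapts to the size of each group (Theorem 2). An efficient repair reproduces all training selection rates on the population (Theorem 3).
- For general statistics, we prove upper and lower bounds on the price of repair that match up to logarithms (Theorems 4 and 5). Here the number of outputs does matter.

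**Notations.** We write $Qg=\int g\,dQ$ and $t_+=\max\{t,0\}$. Total variation distance is $\mathrm{TV}$, the simplex in $\mathbb R^m$ is $\Delta_m$, and $\sigma_i$ are independent uniform signs. Logarithms are natural, $n\ge2$, and $c,C$ are positive universal constants. All spaces are standard Borel.

## 2. Fairness Generalization Error after Repair

### 2.1 Problem Formulation

The training set $S$ consists of $n$ i.i.d. pairs $(X_i,Y_i)$. The input $X_i$ includes the sensitive attributes. Its law is $P$, and $P_n$ is the empirical law of the inputs. A predictor $h$ assigns to each $x$ a distribution $h(\cdot|x)$ on a set $\mathcal A$ of $L$ outputs. A learning algorithm $P_{W|S}$ returns a predictor $h_W$.

Fairness is measured through bounded *audit statistics* $\phi=(\phi_1,\dots,\phi_m):\mathcal X\times\mathcal A\to\mathbb R^m$. Write $\phi(x,h)=\sum_ah(a|x)\phi(x,a)$. For a finite measure $Q$, let
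$$\Phi(Q,h)=\int\phi(x,h)\,dQ(x),\qquad V(Q,h)=\max_j\Phi_j(Q,h).$$
We call $V$ the violation. Examples include gaps between groups in selection rates, utilities or exposure.

**Definition 1.** A *repair* is a random predictor $f$. Its *cost* is $\mathbb E\,d(f,h_W)$, where
$$d(f,h)=\int\mathrm{TV}\big(f(\cdot|x),h(\cdot|x)\big)\,dP(x).$$
Its *fairness generalization error* is
$$\mathrm{gen}(f)=\mathbb E\big[V(P,f)-V(P_n,h_W)\big].$$

Taking $f=h_W$ gives the usual generalization error.

Let $U$ be uniform on $\{1,\dots,n\}$ and independent of $(W,S)$. Let $Q_W=\mathbb E[P_n\mid W]$, the law of $X_U$ given $W$. Our information measure is
$$\iota=I(W;X_U)=\mathbb E\,\mathrm{KL}(Q_W\|P)\le\frac1n\sum_iI(W;X_i)\le\frac{I(W;S)}n .$$

### 2.2 Key Challenges

- **Overlapping groups.** Correcting one group disturbs the others. The constraints can be badly conditioned, so a small violation does not by itself put a fair predictor nearby.
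- **No margin.** Mixing with a constant predictor at weight $\tau$ only multiplies a DP violation by $1-\tau$. A large reduction by this method discards most of the model.
- **Non-decomposable loss.** The violation is not an average over examples, while $\iota$ concerns one example at a time.

## 3. General Methodology

For $\lambda\in\mathbb R^m$, let
$$u_\lambda(x)=\min_{a\in\mathcal A}\langle\lambda,\phi(x,a)\rangle,$$
and let $k_\lambda$ be the predictor that outputs the first minimizer. Neither depends on the trained model.

**Lemma 1 (Exchange lemma).** For every probability measure $Q$, predictor $h$ and $\zeta>0$, there is a predictor $f$ with
$$d(f,h)\le\mathrm{TV}(P,Q),\qquad\|\Phi(P,f)-\Phi(Q,h)\|_\infty\le\sup_{\|\lambda\|_1\le1}(P-Q)u_\lambda+\zeta .$$

To apply it with $Q=Q_W$, define
$$\Gamma_n(\iota)=\sup_\Lambda\mathbb E\,(P-P_n)u_\Lambda,\qquad\mathfrak R_n=\mathbb E\sup_{\|\lambda\|_1\le1}\frac1n\sum_i\sigma_iu_\lambda(X_i).$$
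The first supremum is over randomized functions $\Lambda$ of $S$ with $\|\Lambda\|_1\le1$ and $I(\Lambda;X_U)\le\iota$. Symmetrization gives $\Gamma_n(\iota)\le2\mathfrak R_n$ for every $\iota$.

An *auditor* sees $W$ and then chooses a fairness measure $F_W:\mathbb R^m\to\mathbb R$ that is convex and 1-Lipschitz for $\|\cdot\|_\infty$. The coordinate maximum, which defines $V$, is one such choice.

**Theorem 1.** Fix $P$, $\phi$ and $\zeta>0$.

(a) Every algorithm with information at most $\iota$ has a repair $f$ of cost at most $\sqrt{\iota/2}$ such that, for all auditors,
$$\mathbb E\big[F_W(\Phi(P,f))-F_W(\Phi(P_n,h_W))\big]\le\Gamma_n(\iota)+\zeta .\tag{1}$$
In particular, $\mathrm{gen}(f)\le2\mathfrak R_n+\zeta$.

(b) For some such algorithm and some auditor, the left side of (1) is at least $\Gamma_n(\iota)-\zeta$ for every repair, whatever its cost.

Thus, against the worst algorithm and auditor, editing a fraction $\sqrt{\iota/2}$ achieves as much as replacing the whole model.

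**Remark 1.** The proof bounds the cost by $\mathbb E\,\mathrm{TV}(Q_W,P)$. This is the advantage of the best membership attack that sees the model and an unlabeled input.

The repair in Theorem 1 depends on $P$. The following procedure competes with every repair without knowing $P$. Put $\bar\phi_j(x)=\max_a|\phi_j(x,a)|$. Call the statistics *$\ell$-regular* if
$$\max\{1,\log(m+1)\}\le\ell\le n,\qquad P\bar\phi_j^2\le1,\qquad\bar\phi_j^2\le n/\ell\quad\text{for all }j .$$

**Repair procedure.** The inputs are $h$, a target $v\in\mathbb R^m$, a budget $b\in(0,1]$, and fresh i.i.d. inputs $X'_1,\dots,X'_n$. Let $\eta=\frac12\sqrt{\ell/n}$ and
$$e_0(x,f)=\mathrm{TV}\big(f(\cdot|x),h(\cdot|x)\big)-b,\qquad e_j(x,f)=\phi_j(x,f)-v_j .$$
For $t=1,\dots,n$:

1. Choose $(s_t,\lambda_t)\in\Delta_{m+1}$, indexed by $j=0,\dots,m$, with coordinates proportional to $\exp\big(\eta\sum_{i<t}e_j(X'_i,f_i)\big)$.
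2. Let $f_t$ draw $a\sim h(\cdot|x)$ and replace it by $k_{\lambda_t}(x)$ exactly when $\langle\lambda_t,\phi(x,a)\rangle>u_{\lambda_t}(x)+s_t$.

Return $\hat f=\frac1n\sum_tf_t$. The running time is $O(nmL)$.

**Lemma 2.** Let $\mathrm{Err}(f)=\max_{0\le j\le m}Pe_j(\cdot,f)$. If the statistics are $\ell$-regular and $\|v\|_\infty^2\le n/\ell$, then
$$\mathbb E\,\mathrm{Err}(\hat f)\le\inf_f\mathrm{Err}(f)+(6+2\|v\|_\infty^2)\sqrt{\ell/n}.$$

The proofs for this section are in Appendix B.

## 4. Demographic Parity

### 4.1 Mutual Information-based Bounds

For selection rates, $\mathfrak R_n$ has a bound that is free of the number of classes.

**Lemma 3.** Let $\mathcal G$ consist of $M$ real functions with $Pg^2\le1$ and $g^2\le n/\log(2M)$. For the statistics $\pm g(x)\mathbf 1\{a=a'\}$, indexed by $g\in\mathcal G$ and $a'\in\mathcal A$,
$$\mathfrak R_n\le10\sqrt{\log(2M)/n}.$$

Now let $\mathcal G$ consist of $M$ groups $g:\mathcal X\to\{0,1\}$, overlapping in any way. Fix weights $\pi_g\ge\max\{Pg,\log(2M)/n\}$. Define the DP disparity
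$$D(Q,h)=\max_{g\in\mathcal G,\ a\in\mathcal A}\frac{|\mathrm{Cov}_Q(g,h(a|\cdot))|}{\sqrt{\pi_g}} .$$
The covariance is $Qg$ times the difference between the rate of class $a$ in group $g$ and its overall rate.

**Theorem 2 (DP repair).** Every learning algorithm has a repair $f$ with
$$\mathbb E\,d(f,h_W)\le\sqrt{\iota/2},\qquad\mathbb E\big[D(P,f)-D(P_n,h_W)\big]\le27\sqrt{\frac{\log(2M)}n}.$$

**Remark 2 (Group imbalance).** With $\pi_g=Pg$, the bound corresponds to a rate error of order $\sqrt{\log(2M)/n_g}$ in a group of expected size $n_g$. Information affects only the cost, and group size affects only the error. In the bounds of Laakom et al. (2025), the two effects multiply.

**Remark 3 (Optimal cost).** The order $\sqrt\iota$ is necessary already for two equal groups and two classes. Appendix C.3 gives an algorithm with zero training disparity for which every repair satisfies $\mathbb E D(P,f)\ge\sqrt\iota/32-\mathbb E\,d(f,h_W)$.

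**Remark 4 (Continuous attributes).** For binary outputs and statistics $g(x)\,a$, contraction bounds $\mathfrak R_n$ by the Rademacher complexity of $\pm\mathcal G$. For intervals of a continuous attribute, Theorem 1 therefore gives error $O(n^{-1/2})$, however fine the grid of endpoints.

### 4.2 Conditional Mutual Information-based Bounds

The repair procedure can also reproduce the statistics actually observed in training. We use the supersample setting of Steinke and Zakynthinou (2020). There are $n$ pairs of i.i.d. examples with inputs $\tilde X=(X_{i,0},X_{i,1})_{i\le n}$. Independent uniform bits $R_i$ select the training examples. Let $\mathbf F$ list the predictions of $h_W$ on $\tilde X$, and put
$$I_f=I(\mathbf F;R\mid\tilde X).$$
This is at most the full-sample $f$-CMI of Harutyunyan et al. (2021). It is always finite.

**Theorem 3 ($f$-CMI bound).** Suppose that the statistics are $\ell$-regular and closed under negation. Run the repair procedure on $h_W$ with $v=\Phi(P_n,h_W)$. There is an event $E$ of probability at least $1-\sqrt{2I_f/n}\,/b$ such that
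$$\mathbb E\Big[\mathbf 1_E\max\big\{\|\Phi(P,\hat f)-\Phi(P_n,h_W)\|_\infty,\ d(\hat f,h_W)-b\big\}\Big]\le6\mathfrak R_n+26\sqrt{\ell/n}.$$

For DP, use the statistics $\pm g(x)\mathbf 1\{a=a'\}/\sqrt{\pi_g}$, with $\ell=\log(2ML+1)\le n$ and known weights $\pi_g\ge\max\{Pg,\ell/n\}$. By Lemma 3, the right side is at most $86\sqrt{\ell/n}$. The proofs for this section are in Appendix C.

## 5. Multiclass Extension

Utilities, rankings and generated text call for statistics other than class selection rates. In this section $\phi$ is arbitrary, with values in $[-1,1]^m$. For the fixed measure $V$, a larger budget reduces the error further.

**Theorem 4 (Upper bound).** For every algorithm and $\tau\in(0,1]$, there is a repair of cost at most $\sqrt{\iota/2}+\tau$ with
$$\mathrm{gen}(f)\le C\sqrt{\frac{\log(2m)}n}+\frac C\tau\min\Big\{\iota,\ \log n\sqrt{\frac{\iota\,\log(2m)\log(2nL)}n}\Big\}.$$
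For $\tau=1$ the second term can be dropped.

**Theorem 5 (Lower bound).** Let $L\ge2$, $m\ge64n^2$ and $2/n\le\iota\le1/2$. Each statement below holds for some distribution, at most $m$ statistics, at most $L$ outputs, and an algorithm with information at most $\iota$. The repairs may know both $P$ and $S$.

(a) Every repair satisfies $\mathrm{gen}(f)\ge\sqrt\iota/4-\mathbb E\,d(f,h_W)$.

(b) Fix $\tau$ with $\sqrt{\iota/2}\le\tau\le2^{-11}$ before choosing the instance. The training violation is always zero, yet every repair of cost at most $\tau$ satisfies
$$\mathrm{gen}(f)\ge\frac c\tau\min\Big\{\iota,\ \sqrt{\frac{\iota\,\log m\,\log L}{n\log n}}\Big\}.$$

Let $\tau^*(\varepsilon)$ be the infimum of the costs that suffice for $\mathrm{gen}(f)\le\varepsilon$ in all instances with parameters $(n,m,L,\iota)$.

**Corollary 1 (The price of repair).** Under the conditions of Theorem 5, let $C\sqrt{\log m/n}\le\varepsilon\le\sqrt\iota/8$. Then
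$$\frac{c\,T}{\sqrt{\log n}}\le\tau^*(\varepsilon)\le C\,T\log^{3/2}n,$$
where
$$T=\min\Big\{1,\ \sqrt\iota\,\max\Big\{1,\frac{\min\{\sqrt\iota,\sqrt{\log m\log L/n}\}}{\varepsilon}\Big\}\Big\}.$$

**Remark 5.** Take $\varepsilon$ of order $\sqrt{\log m/n}$, the sampling error of a fixed model. Up to logarithms, the price grows as $\sqrt{\iota\log L}$ until it reaches $\min\{1,\iota/\varepsilon\}$. So the independence from $L$ in Theorem 2 does not extend to general statistics.

**Remark 6.** Suppose that the learner guarantees training violation at most $\alpha\in[-1,1]$. Run the repair procedure with $v=(\alpha,\dots,\alpha)$ and $b=\min\{1,t+\tau\}$, for some $t>0$. The event $\mathrm{TV}(Q_W,P)\le t$ has probability at least $1-\iota/(2t^2)$. By Lemma 2 and the pointwise estimates in Appendix D.1, the expectation of $\mathrm{Err}(\hat f)$ restricted to this event obeys the bound of Theorem 4.

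The proofs for this section are in Appendix D.

## 6. Conclusion & Future Work

For label-free statistics, the information in a model need not limit its test fairness. It instead determines how many predictions have to be edited. The price has order $\sqrt\iota$ for DP, and Corollary 1 gives it for general statistics.

Our repairs are randomized and must evaluate $\phi$ at prediction time. This excludes label-dependent criteria such as equalized odds, and some such restriction is necessary. With fair-coin labels, a model can have training error below $1/2$, while every predictor has population error exactly $1/2$. Closing the logarithmic gap in Corollary 1 is left open.

## A. Extra Related Work

**Information-theoretic bounds.** Individual-sample bounds originate with Bu et al. (2020). Kulynych et al. (2022) study generalization in total variation. Bastian et al. (2026), Zamani et al. (2026) and Futami and Fujisawa (2026) bound fairness or other non-decomposable gaps of the unedited model. Their bounds retain an information or KL term, and Remark 3 shows that such a term is unavoidable without edits.

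We do not rely on the bounds of Laakom et al. (2025). Their proofs pass from a variance bound to a sub-Gaussian bound, which is not valid in general.

**Held-out correction.** Using a second sample to improve fairness generalization is the idea of Woodworth et al. (2017). The general algorithm of Cotter et al. (2019) has a validation error of order $\sqrt{m/n}$, up to logarithms. Its guarantee needs a feasibility margin larger than the training generalization error. Xian and Zhao (2024) and Hou and Zhang (2024) post-process given score estimates. These works do not bound the distance from an arbitrary training-fair model to a population-fair one in terms of information.

**Techniques.** Lemma 1 uses the cancellation law for convex sets (Rådström, 1952). Without its cost bound, it is close to the dense model theorem (Reingold et al., 2008) and to the law of large numbers for random sets (Artstein and Vitale, 1975). The repair procedure is a multiplicative-weights scheme of the kind used by Agrawal and Devanur (2015). Appendix D.1 uses Maurey's sampling argument, offset processes (Liang et al., 2015) and a device of Srebro et al. (2010). The use of codes in Appendix D.2 is inspired by Feldman (2016).

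## B. Proofs of the Theorems and Lemmas in Section 3

Let $\mathcal K$ be the countable family of finite rational mixtures of predictors $k_\lambda$ with $\lambda$ rational. For a finite measure $Q$, let $Z(Q)$ be the closure of $\{\Phi(Q,k):k\in\mathcal K\}$. This set is compact and convex, and
$$\min_{z\in Z(Q)}\langle\lambda,z\rangle=Qu_\lambda .\tag{2}$$
This holds for rational $\lambda$ by construction, and for all $\lambda$ by continuity. Approximate optimizers below are chosen as the first suitable member of a countable family. Together with jointly measurable versions of the densities, this makes the repairs measurable in $W$.

### B.1 Proof of Lemma 1

Let $\mu=P\wedge Q$ be the common part of the two measures. Put $P'=P-\mu$, $Q'=Q-\mu$ and $\theta=d\mu/dP$. For $k\in\mathcal K$, let
$$f=\theta h+(1-\theta)k.$$
Then $d(f,h)\le P(1-\theta)=\mathrm{TV}(P,Q)$. The contributions of $\mu$ cancel, so
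$$\Phi(P,f)-\Phi(Q,h)=\Phi(P',k)-\Phi(Q',h).$$
By separation and (2), the $\ell_\infty$ distance from $\Phi(Q',h)$ to $Z(P')$ is
$$\sup_{\|\lambda\|_1\le1}\big\{P'u_\lambda-\langle\lambda,\Phi(Q',h)\rangle\big\}\le\sup_{\|\lambda\|_1\le1}(P'-Q')u_\lambda .$$
Since $P'-Q'=P-Q$, a nearly optimal $k$ proves the lemma. ∎

### B.2 Proof of Theorem 1

(a) Apply Lemma 1 to $Q_W$ and $h_W$, with slack $\zeta/2$. By the inequalities of Pinsker and Jensen, the cost is at most $\mathbb E\,\mathrm{TV}(Q_W,P)\le\sqrt{\iota/2}$.

We have $\mathbb E[\Phi(P_n,h_W)\mid W]=\Phi(Q_W,h_W)$. Since $F_W$ is convex and Lipschitz, the left side of (1) is at most
$$\mathbb E\|\Phi(P,f)-\Phi(Q_W,h_W)\|_\infty\le\mathbb E\sup_{\|\lambda\|_1\le1}(P-Q_W)u_\lambda+\zeta/2 .$$
Choose $\Lambda=\Lambda(W)$ attaining the supremum within $\zeta/2$. Then $\mathbb E(P-Q_W)u_\Lambda=\mathbb E(P-P_n)u_\Lambda$. Data processing gives $I(\Lambda;X_U)\le\iota$, so this expectation is at most $\Gamma_n(\iota)$.

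(b) Choose $\Lambda$ attaining $\Gamma_n(\iota)$ within $\zeta$. Let $W=\Lambda$, $h_W=k_\Lambda$ and $F_W=\langle\Lambda,\cdot\rangle$. Then $F_W(\Phi(P_n,h_W))=P_nu_\Lambda$, while $F_W(\Phi(P,f))\ge Pu_\Lambda$ for every $f$. ∎

### B.3 Proof of Lemma 2

Define
$$w_{\lambda,s}(x)=\mathbb E_{a\sim h(\cdot|x)}\min\{\langle\lambda,\phi(x,a)\rangle,\ u_\lambda(x)+s\},$$
$$\Xi=\sup_{(s,\lambda)\in\Delta_{m+1}}\{Pw_{\lambda,s}-\langle\lambda,v\rangle-sb\}.$$
A maximal coupling of $f(\cdot|x)$ and $h(\cdot|x)$ shows that
$$\langle\lambda,\phi(x,f)\rangle+s\,\mathrm{TV}\big(f(\cdot|x),h(\cdot|x)\big)\ge w_{\lambda,s}(x).$$
Hence $\Xi\le\inf_f\mathrm{Err}(f)$. The rule $f_t$ attains equality for $(s_t,\lambda_t)$, because its total variation distance from $h$ is at most its replacement probability.

Let $e_{j,t}=e_j(X'_t,f_t)$. Its conditional mean given the past is $\bar e_{j,t}=Pe_j(\cdot,f_t)$. We have $|\eta e_{j,t}|\le1$, and the conditional second moment is at most $\kappa=2+2\|v\|_\infty^2$. Write $p_{j,t}$ for the weights in step 1. Then $\sum_jp_{j,t}\bar e_{j,t}\le\Xi$.

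Use $\exp(y)\le1+y+y^2$ for $|y|\le1$, and telescope the logarithm of the total weight:
$$\eta\max_j\sum_te_{j,t}\le\ell+\sum_{t,j}p_{j,t}\big(\eta e_{j,t}+\eta^2e_{j,t}^2\big).$$
Thus $\mathbb E\max_j\sum_te_{j,t}\le n\Xi+\ell/\eta+n\eta\kappa$.

The same scalar inequality gives $\mathbb E\exp\big(\eta\sum_t(\bar e_{j,t}-e_{j,t})\big)\le\exp(n\eta^2\kappa)$. Therefore $\mathbb E\max_j\sum_t(\bar e_{j,t}-e_{j,t})\le\ell/\eta+n\eta\kappa$.

Each $e_j$ is convex in $f$. Adding the two bounds and dividing by $n$ yields
$$\mathbb E\,\mathrm{Err}(\hat f)\le\Xi+(6+2\|v\|_\infty^2)\sqrt{\ell/n}.\tag{3}$$
∎

## C. Proofs of the Theorems and Lemmas in Section 4

We use three facts.

First, take at most $\exp(\ell)$ functions with $Pg^2\le1$ and $g^2\le n/\ell$. Then
$$\mathbb E\max_gP_ng^2\le3.\tag{4}$$
Indeed, $\exp(y)\le1+2y$ on $[0,1]$ gives $\mathbb E\exp(\ell P_ng^2)\le\exp(2\ell)$. Sum over $g$ and apply Jensen's inequality.

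Second, Berend and Kontorovich (2013) prove $\mathbb E|\mathrm{Bin}(n,p)-np|\ge\sqrt{np(1-p)/2}$ for $1/n\le p\le1-1/n$. Hence
$$\mathbb E|\mathrm{Bin}(n,p)-np|\ge\tfrac12\sqrt{np}\qquad(1/n\le p\le1/2).\tag{5}$$

Third, if $W=P_n$ on a space of $N$ points, then
$$\iota=\mathbb E\,\mathrm{KL}(P_n\|P)\le\mathbb E\,\chi^2(P_n\|P)\le(N-1)/n.\tag{6}$$

### C.1 Proof of Lemma 3

After combining the two signs, $u_\lambda(x)=\min_a\sum_g\lambda_{g,a}g(x)$. This function is unchanged when the classes are permuted. We may therefore restrict to vectors for which $\omega_a=\sum_g|\lambda_{g,a}|$ is nonincreasing in $a\in\{1,\dots,L\}$.

Maurer (2016) shows that, for a function $\psi$ that is 1-Lipschitz in the Euclidean norm and any index set of arrays $z$,
$$\mathbb E\sup_z\sum_i\sigma_i\psi(z_i)\le\sqrt2\,\mathbb E\sup_z\sum_{i,a}\sigma_{i,a}z_{i,a}.$$
Apply this with $\psi=\min$, and put $T_a=\max_g|\sum_i\sigma_{i,a}g(X_i)|$. Summation by parts gives
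$$n\mathfrak R_n\le\sqrt2\,\mathbb E\sup_\omega\sum_a\omega_aT_a\le\sqrt2\,\mathbb E\max_{k\le L}\frac1k\sum_{a\le k}T_a .$$
Given the inputs, the $T_a$ are i.i.d., so their averages form a reverse martingale. Doob's inequality bounds the last expectation by $2(\mathbb ET_1^2)^{1/2}$.

Put $\Sigma=\max_g\sum_ig(X_i)^2$. Given the inputs, each signed sum $Z$ in $T_1$ satisfies $\mathbb E\exp(Z^2/4\Sigma)\le\sqrt2$. With (4), this gives
$$\mathbb ET_1^2\le4\log(2M)\,\mathbb E\Sigma\le12\,n\log(2M).\tag{7}$$
The lemma follows because $2\sqrt{24}<10$. ∎

### C.2 Proof of Theorem 2

The functions $\tilde g=(g-Pg)/\sqrt{\pi_g}$ satisfy the assumptions of Lemma 3. For the corresponding statistics,
$$V(P,f)=D(P,f),\qquad V(P_n,h)\le D(P_n,h)+\max_g|P_n\tilde g|.$$
Symmetrization and (7) give $\mathbb E\max_g|P_n\tilde g|\le2\sqrt{12\log(2M)/n}$. Apply Theorem 1(a) with small $\zeta$, and note that $20+2\sqrt{12}<27$. ∎

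### C.3 The example in Remark 3

Let $P$ be uniform on $\{1,\dots,N\}\times\{0,1\}$, where $2\le N\le n/2$. The second coordinate is the group, and $\pi_g=1/2$. Let $W=P_n$, so that $\iota\le2N/n$ by (6).

In group 1, accept exactly the points whose empirical frequency within the group is below $1/N$. In group 0, accept with constant probability equal to the training acceptance rate of group 1. If group 1 is empty, accept nobody. The training disparity is zero.

The population rates differ by the total variation distance between the empirical and true laws of group 1. With probability at least $1/2$, that group has at least $N$ examples. By (5), the expected distance is at least $\frac18\sqrt{N/n}$. The disparity is $\sqrt2/4$ times this distance, so $\mathbb ED(P,h_W)\ge\sqrt{2N/n}/32$. Finally, $|D(P,f)-D(P,h)|\le d(f,h)$. ∎

### C.4 Proof of Theorem 3

All suprema here are over $\lambda\ge0$ and $s\ge0$ with $\|\lambda\|_1+s\le1$. Write $w_{\lambda,s}=u_\lambda+r_{\lambda,s}$, where
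$$r_{\lambda,s}(x)=s-\mathbb E_{a\sim h_W(\cdot|x)}\big(s-\langle\lambda,\phi(x,a)\rangle+u_\lambda(x)\big)_+\in[0,s].$$
Only $r$ depends on the model, and its range is bounded by the edit weight $s$.

**A bound for any fixed predictions.** Fix $n$ inputs and arbitrary predictions on them. Move the expectation over outputs outside the supremum, and apply contraction to $(\cdot)_+$. The empirical Rademacher complexity of $\{r_{\lambda,s}\}$ is then at most that of $\{u_\lambda\}$ plus
$$n^{-1/2}+\sqrt{2\ell\max_jP_n\bar\phi_j^2/n}.$$
This bound does not involve the predictions. By (4), its mean over i.i.d. inputs is at most $\rho=\mathfrak R_n+3.5\sqrt{\ell/n}$.

**Decoupling the selection.** Marton's (1986) inequality couples any law $\mu$ on $\{0,1\}^n$ to the uniform law with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu\|\mathrm{unif})/2}$. Apply it conditionally on $(\tilde X,\mathbf F)$. We obtain a uniform $R'$, independent of $(\tilde X,\mathbf F)$, such that
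$$\delta=\tfrac2n\,|\{i:R_i\ne R'_i\}|\qquad\text{satisfies}\qquad\mathbb E\delta\le\sqrt{2I_f/n}.$$
Let $E=\{\delta\le b\}$. Markov's inequality gives the stated probability.

Let $\bar P_n$ be the empirical law of the unselected inputs. It is independent of $(W,S)$. Define the nonnegative variables
$$\xi_1=\sup(P-P_n)u_\lambda,\qquad\xi_2=\sup(P-\bar P_n)r_{\lambda,s},$$
$$\xi_3=\sup\frac1n\sum_i(-1)^{R'_i}\big(r_{\lambda,s}(X_{i,1})-r_{\lambda,s}(X_{i,0})\big).$$
Symmetrization gives $\mathbb E\xi_1\le2\mathfrak R_n$ and $\mathbb E\xi_2\le2\rho$. Independence of $R'$ gives $\mathbb E\xi_3\le2\rho$.

Each changed selection bit alters the sum in $\xi_3$ by at most $2s$. Hence $(\bar P_n-P_n)r_{\lambda,s}\le\xi_3+s\delta$. Since $P_nw_{\lambda,s}\le\langle\lambda,v\rangle$,
$$Pw_{\lambda,s}-\langle\lambda,v\rangle-sb\le\xi_1+\xi_2+\xi_3+s(\delta-b).$$
It follows that $\mathbb E[\mathbf 1_E\,\Xi]\le6\mathfrak R_n+14\sqrt{\ell/n}$. Apply (3) conditionally on everything except the fresh inputs, and use $\mathbb E\|v\|_\infty^2\le3$ from (4). ∎

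## D. Proofs of the Theorems in Section 5

### D.1 Proof of Theorem 4

**Step 1: reduction to nonnegative functions.** Let $\lambda^*$ maximize $Pu_\lambda$ over $\Delta_m$. By (2) and the minimax theorem, there is a predictor $f^0$, independent of the data, with $V(P,f^0)\le Pu_{\lambda^*}+1/n$. For $\lambda\in\Delta_m$, put
$$G_\lambda(x)=\langle\lambda,\phi(x,f^0)\rangle-u_\lambda(x)\in[0,2].$$

Fix $W$. Write $Q=Q_W$, $h=h_W$ and $\alpha_W=V(Q,h)$. Convexity gives $\alpha_W\le\mathbb E[V(P_n,h)\mid W]$. With $\theta$ as in Appendix B.1, consider
$$f_k=(1-\tau)\big(\theta h+(1-\theta)k\big)+\tau k,\qquad k\in\mathcal K .$$
These predictors satisfy $d(f_k,h)\le\mathrm{TV}(P,Q)+\tau$. The minimax theorem and (2) give
$$\begin{aligned}\inf_kV(P,f_k)&=\max_{\lambda\in\Delta_m}\Big\{(1-\tau)\big(\langle\lambda,\Phi(\mu,h)\rangle+P'u_\lambda\big)+\tau Pu_\lambda\Big\}\\&\le(1-\tau)\alpha_W+\max_{\lambda\in\Delta_m}\{Pu_\lambda-(1-\tau)Qu_\lambda\}.\end{aligned}$$
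The inequality uses $\langle\lambda,\Phi(\mu,h)\rangle\le\alpha_W-Q'u_\lambda$.

Substitute the definition of $G_\lambda$, and use $Qu_{\lambda^*}\le\alpha_W$. For a suitable $k$,
$$V(P,f_k)-\alpha_W\le\|\Phi(P,f^0)-\Phi(Q,f^0)\|_\infty+|(P-Q)u_{\lambda^*}|+\tfrac2n+\Omega_W,\tag{8}$$
where
$$\Omega_W=\sup_{\lambda\in\Delta_m}\big((1-\tau)QG_\lambda-PG_\lambda\big)_+ .$$
By Jensen's inequality, replacing $Q_W$ by $P_n$ can only increase the means of the first two terms. Hoeffding's inequality bounds those means by $C\sqrt{\log(2m)/n}$. If $\tau=1$, then $\Omega_W=0$. Assume from now on that $\tau<1$.

**Step 2: the information bound.** For a function $y$ with values in $[0,1]$, the Donsker–Varadhan inequality gives
$$\tau Qy\le\mathrm{KL}(Q\|P)+(\exp(\tau)-1)Py.$$
Since $\exp(\tau)-1\le\tau/(1-\tau)$,
$$(1-\tau)Qy-Py\le\mathrm{KL}(Q\|P)/\tau.\tag{9}$$
Hence $\mathbb E\,\Omega_W\le2\iota/\tau$.

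**Step 3: splitting.** For $\beta>0$, write
$$t=\psi(t)+\frac{\beta t}{t+\beta},\qquad\psi(t)=\frac{t^2}{t+\beta}\qquad(t\ge0).$$
The second summand lies in $[0,\beta]$. By (9), it contributes at most $\beta\iota/\tau$ to $\mathbb E\,\Omega_W$. The function $\psi$ is increasing and 1-Lipschitz, and $\sqrt\psi$ is $\beta^{-1/2}$-Lipschitz.

For the first summand, use Jensen's inequality to replace $Q_W$ by $P_n$, and $P$ by an independent empirical law. Then symmetrize using the identity
$$(1-\tau)y-y'=(1-\tfrac\tau2)(y-y')-\tfrac\tau2(y+y').$$
The contribution is at most $\frac2n\mathbb E B$, where
$$B=\sup_{\lambda\in\Delta_m}\Big(\sum_i\big((1-\tfrac\tau2)\sigma_i-\tfrac\tau2\big)\psi_i\Big)_+,\qquad\psi_i=\psi(G_\lambda(X_i)).$$

**Step 4: chaining.** Condition on the inputs. Let $J=\lceil\log_2n\rceil$ and $N_j=\lceil2\cdot4^j\log(4nL)\rceil$. Sample $N_j$ vertices of the simplex independently according to $\lambda$. By Hoeffding's inequality and a union bound, some realization has an average $\lambda_j$ with
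$$|\langle\lambda-\lambda_j,\phi(X_i,a)\rangle|\le2^{-j}\quad\text{for all }i,a.$$
Put $\psi_{j,i}=\psi\big((G_{\lambda_j}(X_i)-2^{1-j})_+\big)$. The argument of $\psi$ lies between $G_\lambda(X_i)-2^{2-j}$ and $G_\lambda(X_i)$. Therefore
$$\psi_{0,i}=0,\qquad\psi_{j,i}\le\psi_i,\qquad\sum_i|\psi_i-\psi_{J,i}|\le4.$$

Write each increment $z_{j,i}=\psi_{j,i}-\psi_{j-1,i}$ as a difference of squares. The Lipschitz bound for $\sqrt\psi$ gives
$$z_{j,i}^2\le256\cdot4^{-j}\psi_i/\beta.$$
With $\gamma_j=\tau\beta4^j/(512J)$, it follows that
$$B\le4+\sum_{j=1}^J\max_{z_j}\Big\{(1-\tfrac\tau2)\sum_i\sigma_iz_{j,i}-\gamma_j\sum_iz_{j,i}^2\Big\}.$$
Each maximum ranges over at most $m^{2N_j}+1$ vectors, including zero. Each expression $Z$ in braces satisfies $\mathbb E\exp(2\gamma_jZ)\le1$. The maximum therefore has mean at most $\log(m^{2N_j}+1)/(2\gamma_j)$. Summing over $j$ gives
$$\mathbb E\,\Omega_W\le\frac{\beta\iota}\tau+\frac{CJ^2\log(2m)\log(2nL)}{\tau\beta n}+\frac8n .$$
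Optimize over $\beta$, and combine with Step 2 and (8). ∎

### D.2 Proof of Theorem 5

(a) Let $P$ be uniform on $N=\lfloor n\iota\rfloor+1$ points. Use the single statistic $\phi(x,a)=a\in\{0,1\}$. Let $W=P_n$ and $h_W(x)=\mathbf 1\{P_n(x)<P(x)\}$. By (6), the information is at most $\iota$. By (5),
$$\mathrm{gen}(h_W)=\mathbb E\,\mathrm{TV}(P_n,P)\ge\tfrac14\sqrt{N/n}\ge\tfrac14\sqrt\iota.$$
A repair changes $V(P,\cdot)$ by at most $d(f,h_W)$.

(b) **Step 1: the statistics.** Fix integers $r,q\ge1$ and a power of two $H$. Put $\beta=H^{-1/2}$ and $N=rqH$.

The output set is $\mathcal A=\{0,1\}^r$. By the Gilbert–Varshamov bound, there are vectors $z_a\in\{\pm1\}^{8r}$ with $\langle z_a,z_{a'}\rangle/(8r)\le1/2$ whenever $a\ne a'$.

Split $\{1,\dots,qH\}$ into $q$ blocks of size $H$. Let $\mathcal J$ consist of the $(2H)^q$ sign vectors whose restriction to each block is plus or minus a row of a fixed $H\times H$ Hadamard matrix. By Parseval's identity, the Hadamard coefficients of any sign vector of length $H$ have $\ell_1$ norm at most $\sqrt H$. The convex hull of a product is the product of the convex hulls. Hence $\mathrm{conv}\,\mathcal J$ contains $\{\pm\beta\}^{qH}$.

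There are $N$ *light* points $x=(l,i)$, with $l\le qH$ and $i\le r$. For $t\le8r$ and $g\in\mathcal J$, define
$$\phi_{t,g}\big((l,i),a\big)=-g(l)\,z_a(t)\,a_i .$$
Let $y\in\{0,1\}^N$ be any pattern on the light points, with rows $y_l\in\mathcal A$. Choose $\lambda$ in the simplex with total weight $1/(8r)$ on each $t$ and
$$\sum_g\lambda_{t,g}\,g(l)=\beta z_{y_l}(t)/(8r)\quad\text{for all }l,t.$$
Then $\langle\lambda,\phi((l,i),a)\rangle=-\beta a_i\langle z_a,z_{y_l}\rangle/(8r)$. Consequently,
$$|\langle\lambda,\phi(x,a)\rangle|\le\beta,\qquad u_\lambda(x)=-\beta\ \text{ if }y_x=1,\qquad u_\lambda(x)\in[-\tfrac\beta2,0]\ \text{ if }y_x=0.\tag{10}$$
The all-zero output makes every statistic zero.

**Step 2: the distribution and the algorithm.** Put $\nu=N/n$, assume $\sqrt\nu\le\tau$, and let $p=\nu/(256\tau)^2\le2^{-16}$. Give each light point $x$ mass $p/N$. Add a *heavy* copy $x'$ of mass $(1-p)/N$, with
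$$\phi(x',a)=-4p\,\phi(x,a).$$

Let $W=P_n$. By (6), the information is at most $2\nu$. Write $\delta_x=P_n(x)-P(x)$, and similarly $\delta_{x'}$. Take $\lambda$ for the pattern $y_x=\mathbf 1\{\delta_x>0\}$, and put
$$t_x=\min\{P_n(x),\,4pP_n(x')\}.$$
The predictor $h_W$ outputs $k_\lambda(x)$ with probability $t_x/P_n(x)$ at $x$. It gives the same output with probability $\omega_x=t_x/(4pP_n(x'))$ at $x'$. Otherwise it outputs zero. Here $0/0=0$.

The training contributions of $x$ and $x'$ cancel. Hence $\Phi(P_n,h_W)=0$.

**Step 3: every cheap repair fails.** On a light point, no predictor has $\lambda$-value below $u_\lambda(x)$. On heavy points, edits change the total $\lambda$-value by at most $8p\beta\,d(f,h_W)$, by (10). Therefore
$$V(P,f)\ge\sum_x(-u_\lambda(x))\big(4p\,\omega_xP(x')-P(x)\big)-8p\beta\,d(f,h_W).\tag{11}$$
The second factor in the sum equals
$$\delta_x-4p\,\omega_x\delta_{x'}-\big(P_n(x)-4pP_n(x')\big)_+ .$$
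Since $4pP(x')\ge2P(x)$,
$$\big(P_n(x)-4pP_n(x')\big)_+\le(\delta_x-P(x))_++4p|\delta_{x'}|\le\frac{\delta_x^2}{4P(x)}+4p|\delta_{x'}|.$$
We have $\mathbb E\sum_x\delta_x^2/P(x)\le\nu$ and $\mathbb E\sum_x|\delta_{x'}|\le\sqrt\nu$.

Also $np/N=(256\tau)^{-2}\ge1$, so (5) applies to each light point. Using (10) and $\mathbb E\delta_x=0$,
$$\mathbb E\sum_x(-u_\lambda(x))\,\delta_x\ge\frac\beta4\,\mathbb E\sum_x|\delta_x|\ge\frac\beta8\sqrt{p\nu}.$$
Take expectations in (11). Every repair of cost at most $\tau$ satisfies
$$\mathrm{gen}(f)\ge\beta\Big(\tfrac18\sqrt{p\nu}-\tfrac\nu4-8p\sqrt\nu-8p\tau\Big).$$
The first term in parentheses is $2^{-11}\nu/\tau$. Each subtracted term is at most $2^{-13}\nu/\tau$. Hence
$$\mathrm{gen}(f)\ge2^{-13}\,\frac{\sqrt{N\,rq}}{n\tau}.\tag{12}$$

**Step 4: the parameters.** Put $I=n\iota/2\ge1$ and
$$r=\min\{\lfloor\log_2L\rfloor,\lfloor I\rfloor\},\qquad q=\min\Big\{\Big\lfloor\frac{\log m}{2\log(2n)}\Big\rfloor,\Big\lfloor\frac Ir\Big\rfloor\Big\}.$$
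Let $H$ be the largest power of two not exceeding $I/(rq)$. Then $I/2<N\le I$. So the information is at most $\iota$, and $\sqrt\nu\le\sqrt{\iota/2}\le\tau$.

There are $2^r\le L$ outputs and $8r(2H)^q\le8n\sqrt m\le m$ statistics. Finally, $rq\ge c\min\{I,\log L\log m/\log n\}$. Substituting in (12) proves (b). ∎

### D.3 Proof of Corollary 1

For the upper bound, choose $\tau$ in Theorem 4 so that the second term equals $\varepsilon/2$, or choose $\tau=1$ if that value exceeds 1. The first term is at most $\varepsilon/2$ by assumption. Now use $\log(2nL)\le C\log n\log L$.

For the lower bound, Theorem 5(a) gives $\tau^*\ge\sqrt\iota/8$. Let $\tau_0$ make the right side of Theorem 5(b) equal to $2\varepsilon$, and put $\tau=\min\{\tau_0,2^{-11}\}$. If $\tau\ge\sqrt{\iota/2}$, then part (b) gives $\tau^*\ge\tau$. Otherwise $\tau^*\ge\sqrt\iota/8\ge\tau/8$. In both cases
$$\tau^*\ge\tfrac18\max\{\sqrt\iota,\tau\}\ge cT/\sqrt{\log n}.$$
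∎
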